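# A Short Proof of the Markov Chain Approximation Bounds for Choice Models

Claude

*Autonomous unpublished manuscript*

The Markov chain choice model is a tractable substitute for choice models under which assortment planning is hard. Its justification is the main theorem of Blanchet, Gallego and Goyal (2016), which bounds the ratio between the choice probabilities of a mixture of multinomial logit (MNL) models and those of the chain fitted to it. In this paper, we give a short, self-contained proof of that theorem. We realize the chain as a customer who redraws her market segment after every failed attempt but the first. The chain then chooses according to a mixture of the *same* MNL segments, so only the mixture weights need to be compared. The lower bound holds because the customer must fail twice before she can change segment, and the upper bound is a union bound over her chances to change. The proof also sharpens the theorem: the error term in the upper bound gains a factor $\alpha$, the largest share that a segment gives to the missing products.

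*Key words*: choice modeling; Markov chain choice model; mixture of logits; coupling

## 1. Introduction

A seller who removes products from an assortment needs to predict where their demand will go. Mixtures of MNL models can approximate the substitution pattern of any random utility model (McFadden and Train (2000)), but optimizing an assortment over them is hard. Blanchet et al. (2016) replace the mixture by a Markov chain fitted to first and second choices, for which the optimization is easy.

Their main theorem (Theorem 4.2, in the numbering of their manuscript) bounds the resulting error. If $\pi(j,S)$ is the true probability of choosing $j$ from the offer set $S$ and $\hat\pi(j,S)$ is the probability under the chain, then

$$(1-\alpha^2)\,\pi(j,S)\;\le\;\hat\pi(j,S)\;\le\;\Big(1+\frac{\tau\alpha}{1-\alpha}\Big)\pi(j,S).\tag{1.1}$$

Here $\alpha<1$ measures the demand for the missing products, and $\tau\ge1$ compares the arrival probabilities with an eigenvector of the chain. Both are defined in Section 2.

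### 1.1. Our Contributions

**A Short Proof.** The original proof of (1.1) starts from a matrix-inverse formula for $\hat\pi(j,S)$. It establishes three lemmas, two of which bound $\hat\pi(j,S)$ by power series in the MNL parameters, and then compares these series with a third series for $\pi(j,S)$.

We compute neither probability. Instead, we observe that both are mixtures of the same MNL probabilities. The true model weights them by the segment in which a certain customer *starts*, and the chain weights them by the segment in which she *stops*. This removes the product $j$ from the problem, and with it the matrix inverse and the comparison of series. The two bounds then follow from the fact that each attempt to buy fails with probability at most $\alpha$, together with the definition of $\tau$.

**Sharper Bounds.** The same argument gives (1.1) with $\tau\alpha^2$ in place of $\tau\alpha$. Separately, we show that both resulting bounds are approached by instances with $\tau\to1$. We also show that an upper bound depending on $\alpha$ alone exists exactly when $\alpha<1/2$.

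### 1.2. Related Work

The closest work is Blanchet et al. (2016), and we know of no proof of (1.1) other than theirs. Three of their ideas remain in our argument:

- reading a transition probability as an average over the posterior distribution of the segment (their equation (2.5));
- keeping only one substitution for the lower bound (their Lemma 4.1);
- comparing the arrival vector with an eigenvector whose eigenvalue is bounded by row sums (their Lemmas 4.2 and 4.3).

We derive everything that we use. What we add is to follow the segment along the customer's path, which reduces the theorem to a comparison of mixture weights.

The probabilistic devices are standard. Drawing a latent class and an observation alternately, each given the other, is the data augmentation idea of Tanner and Wong (1987). Drawing until an acceptable outcome appears is rejection sampling. In economics, the transition probabilities are known as second-choice diversion ratios (see Conlon and Mortimer (2018)).

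Later work on the model addresses other questions. Berbeglia (2016) shows that it is a random utility model, Gupta and Hsu (2017) identify its parameters from small assortments, and Akcay et al. (2026) estimate it from panel data. Goutam et al. (2019) relate a low-rank generalization of the model to mixtures of MNL models. Feldman and Topaloglu (2017) describe it through balance equations for expected visits, which we use in the appendix.

**Outline.** Section 2 gives the definitions, and Section 3 contains the entire proof of the main theorem. Section 4 and Appendix A concern tightness and are not needed for that proof.

## 2. Markov Chain Based Choice Model

Let $\mathcal N=\{1,\dots,n\}$ be the set of products, and let product $0$ stand for leaving without a purchase. For $S\subseteq\mathcal N$, write $S_+=S\cup\{0\}$ and $\bar S=\mathcal N\setminus S$.

**Mixture of MNL model.** Segment $k\in\{1,\dots,K\}$ has probability $\theta_k>0$. It has weights $u_{jk}\ge0$, $j\in\mathcal N_+$, which sum to one and satisfy $u_{0k}>0$. Every product has positive weight in some segment. With $u_k(A)=\sum_{i\in A}u_{ik}$, the choice probabilities for $j\in S_+$ are

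$$\pi_k(j,S)=\frac{u_{jk}}{u_k(S_+)},\qquad \pi(j,S)=\sum_{k}\theta_k\,\pi_k(j,S).$$

**The fitted chain.** The arrival probabilities are $\lambda_i=\pi(i,\mathcal N)=\sum_k\theta_ku_{ik}$. Let

$$q_{ik}=\theta_ku_{ik}/\lambda_i,$$

which by Bayes' rule is the probability of segment $k$ given first choice $i$. For $i\in\mathcal N$, the transition probabilities are $\rho_{ii}=0$ and

$$\rho_{ij}=\frac{\pi(j,\mathcal N\setminus\{i\})-\pi(j,\mathcal N)}{\lambda_i}=\sum_k q_{ik}\,\frac{u_{jk}}{1-u_{ik}},\qquad j\in\mathcal N_+\setminus\{i\}.\tag{2.1}$$

The first equality is the definition, and the second uses $\frac{1}{1-u_{ik}}-1=\frac{u_{ik}}{1-u_{ik}}$. When $S$ is offered, the chain starts from $\boldsymbol\lambda$ and stops on reaching $S_+$. The probability that it stops at $j$ is $\hat\pi(j,S)$.

**Parameters of the bounds.** Since $\hat\pi(j,\mathcal N)=\pi(j,\mathcal N)$ by definition, we assume $\bar S\ne\emptyset$. Let $\boldsymbol C=(\rho_{ij})_{i,j\in\bar S}$ and $\boldsymbol\lambda(\bar S)=(\lambda_i)_{i\in\bar S}$. Define

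$$\alpha=\max_k u_k(\bar S)<1,$$

$$\tau=\min\{\kappa \mid \boldsymbol v\le\boldsymbol\lambda(\bar S)\le\kappa\boldsymbol v \text{ for some top left eigenvector } \boldsymbol v>\boldsymbol 0 \text{ of }\boldsymbol C\}.$$

These are $\alpha(\bar S)$ and $\tau(\bar S)$ in Blanchet et al. (2016). If no such eigenvector exists, we set $\tau=\infty$, and the upper bound is vacuous.

## 3. Bounds for the Markov Chain Approximation

Since $\alpha<1$, the following theorem implies (1.1).

**THEOREM 3.1.** *For every mixture of MNL models, every offer set $S$ and every $j\in S_+$,*

$$(1-\alpha^2)\,\pi(j,S)\;\le\;\hat\pi(j,S)\;\le\;\Big(1+\frac{\tau\alpha^2}{1-\alpha}\Big)\pi(j,S).$$

*Proof* A customer draws a segment $k$ with probability $\theta_k$, and then a product $X_1=i$ with probability $u_{ik}$. She stops as soon as she draws a product in $S_+$. If her $t$-th draw *fails*, that is, $X_t=i\in\bar S$, she continues as follows.

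(a) If $t=1$, she keeps her segment. If $t\ge2$, she redraws it, taking $k$ with probability $q_{ik}$.

(b) In her current segment $k$, she draws $X_{t+1}=j\ne i$ with probability $u_{jk}/(1-u_{ik})$.

Given $X_1,\dots,X_t$ with $X_t=i$, the segment used in (b) is $k$ with probability $q_{ik}$. This is Bayes' rule for $t=1$, and it holds by construction for $t\ge2$. As $X_1$ has law $\boldsymbol\lambda$, (2.1) shows that $(X_t)$ is the fitted chain.

Excluding a missing product in (b) can only make success more likely. So, whatever the past and the current segment, *each draw fails with probability at most $\alpha$*. In particular, she stops almost surely. Let $\hat\theta_k$ be the probability that she stops in segment $k$.

Whatever the past, a draw in segment $k$ gives the products $j\in S_+$ probabilities proportional to $u_{jk}$. Given that it succeeds, its outcome therefore has law $\pi_k(\cdot,S)$. Summing over the time and segment of the successful draw gives

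$$\hat\pi(j,S)=\sum_k\hat\theta_k\,\pi_k(j,S).\tag{3.1}$$

It now suffices to compare $\hat\theta_k$ with $\theta_k$.

*Lower bound.* A customer who starts in segment $k$ stops there unless her first two draws both fail. Hence $\hat\theta_k\ge(1-\alpha^2)\,\theta_k$.

*Upper bound.* Take $\boldsymbol v>\boldsymbol 0$ with $\boldsymbol v^T\boldsymbol C=\gamma\boldsymbol v^T$ and $\boldsymbol v\le\boldsymbol\lambda(\bar S)\le\tau\boldsymbol v$. The row sums of $\boldsymbol C$ are failure probabilities, so summing the coordinates of $\boldsymbol v^T\boldsymbol C=\gamma\boldsymbol v^T$ gives $0\le\gamma\le\alpha$. Thus, for $i\in\bar S$,

$$P(X_t=i)=\big(\boldsymbol\lambda(\bar S)^T\boldsymbol C^{t-1}\big)_i\le\tau\gamma^{t-1}v_i\le\tau\alpha^{t-1}\lambda_i.$$

A customer who stops in segment $k$ either started there or was sent there by a redraw in (a). By the union bound and $\lambda_iq_{ik}=\theta_ku_{ik}$,

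$$\hat\theta_k\le\theta_k+\sum_{t\ge2}\sum_{i\in\bar S}P(X_t=i)\,q_{ik}\le\theta_k+\frac{\tau\alpha}{1-\alpha}\,\theta_k\,u_k(\bar S)\le\Big(1+\frac{\tau\alpha^2}{1-\alpha}\Big)\theta_k.\qquad\square$$

When $K=1$, equation (3.1) reads $\hat\pi=\pi$. The exactness of the chain for the MNL model (Corollary 3.1 of Blanchet et al. (2016)) therefore needs no separate argument.

## 4. Tight Examples

Blanchet et al. (2016, Theorem 4.3) give instances, with $\alpha$ tending to one, on which the lower bound is tight up to a factor $O(n^\epsilon)$. The next result shows that neither error term in Theorem 3.1 can be multiplied by a constant less than one, at any value of $\alpha$.

**THEOREM 4.1.** *Fix $\alpha\in(0,1)$. For each of the values $1-\alpha^2$ and $1+\alpha^2/(1-\alpha)$, there is a sequence of instances with this $\alpha$ along which $\tau\to1$ and $\hat\pi(j,S)/\pi(j,S)$ tends to that value.*

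One might hope to simplify the proof further by removing $\tau$ altogether. This is possible only for $\alpha<1/2$.

**THEOREM 4.2.** *If $\alpha<1/2$, then for all $j\in S_+$,*

$$\hat\pi(j,S)\le\Big(1+\frac{\alpha^2}{1-2\alpha}\Big)\pi(j,S).$$

*For each $\alpha\in[1/2,1)$, the ratio $\hat\pi(j,S)/\pi(j,S)$ is unbounded over instances with this $\alpha$.*

Both theorems are proved in Appendix A.

## 5. Concluding Remarks

On any offer set, the Markov chain fitted to a mixture of MNL models gets the choices within each segment exactly right. Its only error is to move customers between segments, and this can happen only after two failed attempts. This observation gives the main theorem of Blanchet et al. (2016), with error terms of second order in $\alpha$ on both sides. Our examples do not determine the best dependence on $\tau$ when $\tau$ is large and $\alpha\ge1/2$.

## Appendix A: Proofs of Theorems 4.1 and 4.2

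Write the expected number of visits to $j\in\mathcal N_+$ as $\lambda_jx_j$. It is finite because each draw fails with probability at most $\alpha$, and it equals $\hat\pi(j,S)$ for $j\in S_+$. Every visit is an arrival or a transition from $\bar S$, so $\lambda_jx_j=\lambda_j+\sum_{i\in\bar S}\lambda_ix_i\rho_{ij}$. By (2.1),

$$x_j=1+\sum_kq_{jk}\sum_{i\in\bar S\setminus\{j\}}\frac{u_{ik}}{1-u_{ik}}\,x_i.\tag{A.1}$$

All our examples have $n=m+1$, $S=\{n\}$ and $\bar S=\{1,\dots,m\}$. The last segment has $u_K(\bar S)=\alpha$ and $u_{0K}=u_{nK}=(1-\alpha)/2$. Every other segment puts all its weight outside $\bar S$ on product $0$. Weights on $\bar S$ that are not specified are zero. Then $q_{nK}=1$ and $\pi(n,S)=\lambda_n/(1-\alpha)$, so (A.1) gives

$$R:=\frac{\hat\pi(n,S)}{\pi(n,S)}=(1-\alpha)\Big(1+\sum_{i\in\bar S}\frac{u_{iK}}{1-u_{iK}}\,x_i\Big).\tag{A.2}$$

*Proof of Theorem 4.1* Take $K=2$, $m\ge2$, $\theta_2=\epsilon$ and $u_{i1}=\beta/m$ for $i\in\bar S$, where $0<\beta\le\alpha$. As $\epsilon\to0$, each entry of $\boldsymbol\lambda(\bar S)$ tends to $\beta/m$, and each off-diagonal entry of $\boldsymbol C$ tends to $\beta/(m-\beta)$.

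The limiting matrix has the simple top eigenvalue $\gamma_0=(m-1)\beta/(m-\beta)<1$, with a constant left eigenvector. By continuity of that eigenvector, $\tau\to1$. The expected visits to $\bar S$ form the vector $\boldsymbol\lambda(\bar S)^T(\boldsymbol I-\boldsymbol C)^{-1}$, so

$$x_i\to\frac1{1-\gamma_0}=\frac{1-\beta/m}{1-\beta},\qquad i\in\bar S.$$

For the lower value, take $\beta=\alpha/m$ and $u_{i2}=\alpha/m$ for all $i\in\bar S$. Letting $\epsilon\to0$ and then $m\to\infty$ in (A.2) gives $R\to(1-\alpha)(1+\alpha)$.

For the upper value, take $\beta=\alpha$ and $u_{12}=\alpha$. The same limits give $R\to1-\alpha+\alpha/(1-\alpha)=1+\alpha^2/(1-\alpha)$. $\square$

*Proof of Theorem 4.2* Suppose $\alpha<1/2$, and let $M=\max_{i\in\bar S}x_i\ge1$. By (A.1), $M\le1+M\alpha/(1-\alpha)$, so $M-1\le\alpha/(1-2\alpha)$. For $j\in S_+$, multiplying (A.1) by $\lambda_j$ gives

$$\hat\pi(j,S)\le\sum_k\theta_ku_{jk}\Big(1+\frac{M\,u_k(\bar S)}{1-u_k(\bar S)}\Big)=\sum_k\theta_k\,\pi_k(j,S)\big(1+(M-1)\,u_k(\bar S)\big).$$

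The first claim follows since $u_k(\bar S)\le\alpha$.

Now suppose $\alpha\ge1/2$. Take $K=m$, $u_{mm}=\alpha$, and $\theta_k$ proportional to $\epsilon^{2k}$. For $k<m$, let $u_{kk}=\alpha-\epsilon$ and $u_{k+1,k}=\epsilon$. Only segments $k$ and $k+1$ give weight to product $k+1$, so $q_{k+1,k}\ge1/(1+\epsilon)$. By (A.1), $x_1\ge1$ and

$$x_{k+1}\ge1+\frac{1}{1+\epsilon}\cdot\frac{\alpha-\epsilon}{1-\alpha+\epsilon}\,x_k,\qquad k<m.$$

As $\epsilon\to0$, the coefficient of $x_k$ tends to $\alpha/(1-\alpha)\ge1$. By induction, $\liminf_{\epsilon\to0}x_m\ge m$. Equation (A.2) gives $R=1-\alpha+\alpha x_m$, and $m$ is arbitrary, so $R$ is unbounded.

Since $R$ is continuous in the weights, a small perturbation that preserves each $u_k(\bar S)$ gives the same conclusion with all weights positive. $\square$
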